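# How Freely Can the Mirror Map Be Chosen? Onsager-Type Thresholds and a Converse for Target Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target Mirror Descent (TMD) designs its dual update without reference to the mirror map, so one update serves every geometry. We ask which other updates have this freedom. For gradients of smooth functions, the answer depends on the Hölder exponent $\theta$ of the mirror map through two sharp thresholds. If $\theta>1/3$, bounded trajectories of continuous-time mirror descent approach the critical set. At $\theta=1/3$, unconstrained mirror descent on a cubic polynomial in four variables can cycle. If $\theta>1/5$, the objective never increases. At $\theta=1/5$, it can increase at unit rate. We then prove a converse to the TMD convergence theorem. A smooth update that is strongly monotone near its solution, and converges on all replicas of the problem under all $1/3$-Hölder mirror maps, must be variationally stable. This converse fails for every larger exponent.

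## I. Introduction

Mirror descent has two ingredients: a dual update and a mirror map. In the TMD framework of Chen, Kizilkale and Arcak [1], the two are chosen independently. This permits *geometric ensembles*, whose effective mirror map is an average of several others. The independence rests on variational stability, which makes the Bregman divergence a Lyapunov function in every geometry (see also [2]).

It is natural to ask whether variational stability is the only source of this freedom. The evident alternative is a potential, since one expects mirror descent on a smooth function $f$ to decrease $f$ in any geometry. This is classical when the regularizer $h$ defines a Hessian Riemannian metric [3], and in discrete time when $f$ is smooth relative to $h$ [4]. The counterexamples to convergence in [5]–[7] concern constrained problems. However, the Bregman argument for TMD needs only a differentiable, strictly convex $h$. For such $h$ the primal trajectory may be nowhere differentiable, and the chain rule is unavailable. To our knowledge, it was not known whether descent survives, even without constraints.

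We measure regularity by the Hölder exponent $\theta$ of the mirror map. Uniform convexity of $h$ of order $p$ gives $\theta=1/(p-1)$. Our contributions are the following.

- **Convergence threshold.** On every smooth $f$, bounded trajectories approach the critical set if $\theta>1/3$, that is, $p<4$. This fails at $\theta=1/3$, even from an initial state whose solution is unique (Theorems 1 and 2).
- **Descent threshold.** The objective is nonincreasing along every solution if $\theta>1/5$, that is, $p<6$. This fails at $\theta=1/5$, even for a geometric ensemble with a Euclidean member (Theorems 1 and 3, Corollary 2).
- **A converse for TMD.** At $\theta=1/3$, *every* smooth, locally strongly monotone update that is not variationally stable has a cycle on some replica of the problem. Having a potential does not prevent this (Theorem 4).

Several tools come from elsewhere. The descent question resembles Onsager's question about energy conservation in rough fluids [8], and we use the commutator estimate of Constantin, E and Titi [9]. Our ascending curve is a lacunary series in the spirit of Eyink [10], with scales separated as in Assouad's embedding [11]. Our interpolation lemma adapts the convex extension formulas of [12]. Cycles have been built by convex interpolation for the heavy-ball method [13] and for replicated Lur'e systems [14]. The latter work is the closest precedent for Section IV. It treats linear plants, whereas our plant contains the nonlinear update.

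Section II shows how to realize a given curve as a trajectory. Section III establishes the two thresholds, and Section IV proves the converse.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\mathbb C$ is identified with $\mathbb R^2$. The derivatives of a field $G$ are $G',G'',G'''$. A *loop* is a function on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its mean is $\mathbb E x$ and its Fourier coefficients are $\hat x_k$. Positive constants $c,C$ may change between lines. Throughout,
$$\gamma(t)=(e^{it},e^{2it})\in\mathbb C^2 .$$

## II. Preliminaries

### A. Mirror Descent

**Definition 1 (Mirror map).** Let $h:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\nabla h$ a homeomorphism of $\mathbb R^d$. The inverse $\nabla h^*$ is called a *mirror map*. For $0<\theta\le1$, it belongs to $\mathcal M_\theta$ if it is locally $\theta$-Hölder.

Given a locally Lipschitz *dual update* $G$, we study
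$$\dot z(t)=-G(x(t)),\qquad x(t)=\nabla h^*(z(t)). \tag{1}$$
Solutions are classical, meaning that $z\in C^1$. They exist locally by Peano's theorem.

A geometric ensemble of $N$ members follows (1) with the mirror map $z\mapsto\frac1N\sum_i\nabla(h^i)^*(z+z^i(0))$ [1, Theorem 2]. Each class $\mathcal M_\theta$ is closed under this operation.

**Lemma 1.** *Let $\nabla h^*\in\mathcal M_\theta$ and $p=1+1/\theta$. For $z,z'$ in a bounded set, with images $x,x'$, we have $\langle x-x',z-z'\rangle\ge c|x-x'|^p$.*

*Proof.* This is the usual cocoercivity argument. For large $M$ and all $|w|\le1$,
$$h^*(z)+\langle x,z'+w-z\rangle\le h^*(z'+w)\le h^*(z')+\langle x',w\rangle+M|w|^{1+\theta}.$$
Since $h^*(z')-h^*(z)\le\langle x',z'-z\rangle$, it follows that
$$\langle x-x',z-z'\rangle\ge\langle x-x',w\rangle-M|w|^{1+\theta}.$$
Take $w$ in the direction of $x-x'$, with $|w|^\theta=|x-x'|/(2M)$. ∎

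### B. Variational Stability

**Definition 2 (Variational stability).** A point $\bar x$ is *variationally stable* (VS) for $G$ if $\langle G(x),x-\bar x\rangle\ge0$ for all $x$. It is *strictly VS* if the inequality is strict for $x\ne\bar x$.

Without constraints, TMD is (1) with
$$G=\alpha(S-S\circ T)+\beta\Phi,\qquad T=(S+\Phi)^{-1}\circ S. \tag{2}$$
Here $\alpha>0$, $\beta\ge0$, and $S$ is $\sigma$-strongly monotone. The surrogate $\Phi$ has a VS point $\bar x$, and its zeros solve the underlying problem. The proof of [1, Theorem 1] gives $\langle G(x),x-\bar x\rangle\ge\alpha\sigma|T(x)-x|^2$. Thus every TMD update has a VS point.

### C. Realizing a Curve as a Trajectory

For a continuous curve $x$ on an interval containing $0$, put $z(t)=-\int_0^tG(x)$ and
$$\Lambda(s,t)=\langle G(x(t)),x(s)-x(t)\rangle,\qquad D(s,t)=\int_s^t\Lambda(s,\tau)\,d\tau. \tag{3}$$
If $x$ solves (1), then $D(s,t)$ is the Bregman divergence $D_h(x(s),x(t))$. Formula (3) does not involve $h$, so we can use it to construct $h$.

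**Lemma 2.** *Suppose that $x$ and $z$ are bounded and that, for some $p,q\ge2$ and $\mu>0$,*
$$D(s,t)\ge\mu\big(|x(s)-x(t)|^p+|z(s)-z(t)|^q\big)\quad\text{for all }s,t.$$
*Then $(x,z)$ solves (1) for a mirror map in $\mathcal M_{1/(p-1)}$, which can be chosen with the following properties.*

*(a) If $q=2$, then $h^*$ is strongly convex.*

*(b) If also $D(s,t)\ge\epsilon(t)|x(s)-x(t)|^2$, with $\epsilon$ locally bounded away from zero, then $(x,z)$ is the only solution with its initial state.*

*Proof.* Write $x_t=x(t)$ and $z_t=z(t)$. Put $c_t^*=\int_0^t\langle x,\dot z\rangle$ and $c_t=\langle x_t,z_t\rangle-c_t^*$. Then
$$D(s,t)=c_s+c_t^*-\langle x_s,z_t\rangle ,$$
so $c_t$ and $c_t^*$ are bounded below. Assume $\epsilon\le1$, and set $\epsilon\equiv0$ outside case (b). Define the finite convex functions
$$h_1(x)=\sup_t\Big\{\langle x,z_t\rangle-c_t^*+\tfrac\mu2|x-x_t|^p+\tfrac{\epsilon(t)}2|x-x_t|^2\Big\},$$
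$$h_2^*(z)=\sup_s\big\{\langle x_s,z\rangle-c_s+\mu|z-z_s|^q\big\}.$$
By hypothesis, the suprema defining $h_1(x_t)$ and $h_2^*(z_t)$ are attained at the index $t$. Hence $z_t\in\partial h_1(x_t)\cap\partial h_2(x_t)$. A supremum preserves a common modulus of convexity, so $h_1$ and $h_2^*$ are uniformly convex of orders $p$ and $q$.

An average of proximal maps is the proximal map of a closed convex function [15], [16]. Choose $h$ with $\operatorname{prox}_h=\frac12(\operatorname{prox}_{h_1}+\operatorname{prox}_{h_2})$. Then $z_t\in\partial h(x_t)$. Moreover, each $(x,z)$ in the graph of $\partial h$ is the midpoint of points $(x^i,z^i)$ in the graphs of $\partial h_i$, with $x^i+z^i=x+z$.

Take two points of the graph of $\partial h$, and denote differences by $\Delta$. With $e=\frac12(\Delta x^1-\Delta x^2)$, we have $\Delta x=\Delta x^1-e$, $\Delta z=\Delta z^2-e$, and
$$P:=\langle\Delta x,\Delta z\rangle=\tfrac12\langle\Delta x^1,\Delta z^1\rangle+\tfrac12\langle\Delta x^2,\Delta z^2\rangle+|e|^2. \tag{4}$$
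The first two terms on the right are at least $c|\Delta x^1|^p$ and $c|\Delta z^2|^q$. Therefore
$$|\Delta x|\le C(P^{1/p}+P^{1/2}),\qquad|\Delta z|\le C(P^{1/q}+P^{1/2}).$$
The second bound gives (a). Since $P\le|\Delta x||\Delta z|$, we also get
$$|\Delta x|\le C\big(|\Delta z|^{1/(p-1)}+|\Delta z|\big),\qquad|\Delta z|\le C\big(|\Delta x|^{1/(q-1)}+|\Delta x|\big).$$
Thus $\partial h$ is single-valued and uniformly continuous. Its graph is closed, so its domain is closed and equals $\overline{\operatorname{dom}h}$. At a boundary point $\partial h$ would contain a half-line, so the domain is $\mathbb R^d$. The same holds for $\partial h^*$, and hence $\nabla h^*\in\mathcal M_{1/(p-1)}$.

For (b), let one of the two points be $(x_t,z_t)$. The definition of $h_1$ gives $\langle\Delta x^1,\Delta z^1\rangle\ge\frac{\epsilon(t)}2|\Delta x^1|^2$. By (4),
$$|\nabla h^*(z)-x_t|\le C|z-z_t|/\epsilon(t)\quad\text{for all }z.$$
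Grönwall's inequality now gives uniqueness. ∎

Call a loop *balanced* if $\mathbb E\,G(x)=0$.

**Corollary 1.** *Let $x$ be a balanced $C^1$ loop with $D(s,t)\ge c\operatorname{dist}_{\mathbb T}(s,t)^p$, where $p\ge2$.*

*(i) The loop is a nonconstant periodic orbit of (1) for a mirror map in $\mathcal M_{1/(p-1)}$.*

*(ii) Let $H$ be a smooth field, and let $\dot y=-H(y)$ with $\frac d{dt}|y|<0$ on $[0,\infty)$. Then, for the product update $G\oplus H$ and some mirror map in $\mathcal M_{1/(p-1)}$, the curve $(x,y)$ is the unique solution with its initial state.*

*Proof.* Both $x$ and $z$ are periodic and Lipschitz, so Lemma 2 with $q=p$ gives (i).

The component $y$ is bounded, and it adds $\frac12|y(s)-y(t)|^2$ to $D$. Also, $|y(s)-y(t)|\ge m(t)\min(|s-t|,1)$, where $m(t)>0$ is the minimum of $-\frac d{d\tau}|y|$ over $\tau\ge0$ with $|\tau-t|\le1$. Hence Lemma 2(b) applies. ∎

## III. Gradient Updates: Two Sharp Thresholds

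In this section $G=\nabla f$ with $f\in C^3(\mathbb R^d)$.

### A. Descent and convergence analysis

Each half of the next proof uses the monotonicity of the mirror map to improve the regularity of the trajectory.

**Theorem 1.** *Let $\nabla h^*\in\mathcal M_\theta$.*

*(i) If $\theta>1/5$, then $f(x(t))$ is nonincreasing along every solution of (1).*

*(ii) If $\theta>1/3$, then every limit point of a bounded solution is a critical point of $f$.*

*Proof.* Lowering $\theta$ if necessary, assume that $p=1+1/\theta$ lies in $(3,6)$ for (i) and in $(3,4)$ for (ii). Write $\Delta_\tau x(t)=x(t+\tau)-x(t)$, and set
$$m_\tau(t)=\frac1\tau\int_0^\tau x(t+r)\,dr,\qquad V_\tau(t)=\frac1\tau\int_0^\tau|\Delta_rx(t)|^2dr .$$
Expand a $C^2$ function $\phi$ about $m_\tau(t)$. The linear term averages to zero, which gives the commutator estimate of [9]:
$$\Big|\phi(m_\tau(t))-\frac1\tau\int_0^\tau\phi(x(t+r))\,dr\Big|\le CV_\tau(t). \tag{5}$$
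For $\phi=\nabla f$, the average in (5) is $-\Delta_\tau z/\tau$. Since $\dot m_\tau=\Delta_\tau x/\tau$,
$$\Big|\frac d{dt}f(m_\tau)+\frac{\langle\Delta_\tau x,\Delta_\tau z\rangle}{\tau^2}\Big|\le\frac C\tau|\Delta_\tau x|\,V_\tau . \tag{6}$$

(i) Fix a compact time interval $[a,b]$, and let $\omega(\tau)=\sup_{r\le\tau}\|\Delta_rx\|_{L^p(a,b-r)}$. Integrate (6) over $[a,b-\tau]$. By Hölder's inequality, the right side contributes at most $C\omega(\tau)^3/\tau$. The boundary terms are bounded, so Lemma 1 gives
$$\|\Delta_\tau x\|_{L^p(a,b-\tau)}^p\le C\big(\tau^2+\tau\,\omega(\tau)^3\big).$$
The right side is nondecreasing in $\tau$, so it also bounds $\omega(\tau)^p$. Because $p<6$,
$$\omega(\tau)\le C\max\big(\tau^{2/p},\tau^{1/(p-3)}\big)=o(\tau^{1/3}).$$
The integrated error in (6) therefore tends to zero, and
$$f(x(b))-f(x(a))=-\lim_{\tau\downarrow0}\frac1{\tau^2}\int_a^{b-\tau}\langle\Delta_\tau x,\Delta_\tau z\rangle\,dt\le0. \tag{7}$$

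(ii) By (i), $f(x(t))$ tends to a limit $E$. Suppose $x(t_k)\to x_\infty$ with $t_k\to\infty$. By Arzelà–Ascoli, a subsequence of $z(t_k+\cdot)$ converges to a bounded solution on $\mathbb R$. Denote this solution again by $(x,z)$. It has $x(0)=x_\infty$ and $f(x(t))\equiv E$, so (5) gives $|f(m_\tau)-E|\le CV_\tau$.

Now define $\omega$ using the norm of $L^p(\mathbb R,e^{-|t|}dt)$. Multiply (6) by $e^{-|t|}$ and integrate. After an integration by parts, the term $\frac d{dt}(f(m_\tau)-E)$ contributes at most $C\omega^2$ in absolute value. As before, we obtain $\omega^p\le C(\tau^2\omega^2+\tau\omega^3)$. Because $p<4$,
$$\omega(\tau)\le C\max\big(\tau^{2/(p-2)},\tau^{1/(p-3)}\big)=o(\tau).$$
The distributional derivative of $x$ is therefore zero. So $x$ and $z$ are constant, and $\nabla f(x_\infty)=0$. ∎

### B. Cycling at exponent 1/3

**Theorem 2.** *Let $f(u,w)=\operatorname{Im}(\bar u^2w)$ on $\mathbb C^2=\mathbb R^4$. For some mirror map in $\mathcal M_{1/3}$, the loop $\gamma$ is a periodic orbit of (1), and $|\nabla f|=\sqrt5$ along it.*

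*For $f(u,w)+y^2/2$ on $\mathbb R^5$ and some mirror map in $\mathcal M_{1/3}$, the curve $(\gamma(t),e^{-t})$ is the unique solution with its initial state. None of its limit points is critical.*

*Proof.* We have $\nabla f(\gamma(t))=(-2ie^{it},ie^{2it})$, so $\gamma$ is balanced. With $r=t-s$,
$$\Lambda(s,t)=2\sin r-\sin2r,\qquad D(s,t)=(1-\cos r)^2 .$$
Apply Corollary 1 with $p=4$. ∎

### C. Ascent at exponent 1/5

We need a $1/3$-Hölder curve whose forward increments all make a fixed cubic form positive.

**Lemma 3.** *There are a cubic form $K$ on a Euclidean space and a $1/3$-Hölder curve $a$ in that space such that*
$$K(a(t)-a(s))\ge2(t-s)\quad\text{for }0\le s\le t\le1.$$

*Proof.* Let $K_0(u,w)=\operatorname{Im}(u^2\bar w)$. On $(\mathbb C^2)^m$, put $K(a)=\sum_{j=0}^{m-1}K_0(a_j)$ and
$$a_j(t)=\sum_{k\ge0,\ k\equiv j\ (\mathrm{mod}\ m)}2^{-k/3}\gamma(2^kt).$$
Let $r=t-s>0$, $k_0=\log_2(1/r)$, and $d_k=2^{-k/3}(\gamma(2^kt)-\gamma(2^ks))$. Then
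$$|d_k|\le3\cdot2^{-k/3}\min(1,2^kr)\le3r^{1/3}\,2^{-|k-k_0|/3}. \tag{8}$$
Summing over $k$ shows that $a$ is $1/3$-Hölder.

Expand $K(a(t)-a(s))$ trilinearly in the $d_k$. A direct computation gives $K_0(\gamma(t)-\gamma(s))=4\sin r-2\sin2r$. Hence the diagonal terms telescope:
$$\sum_kK_0(d_k)=4\sum_{k\ge0}\Big(\frac{\sin2^kr}{2^k}-\frac{\sin2^{k+1}r}{2^{k+1}}\Big)=4\sin r\ge3r .$$
Every other term has three indices that are congruent modulo $m$ and not all equal. One of them lies at distance at least $m/2$ from $k_0$. By (8), the absolute values of these terms sum to at most $Cr2^{-m/6}$, with $C$ independent of $m$. Choose $m$ so that $C2^{-m/6}\le1$. ∎

**Theorem 3.** *There are a cubic polynomial $f$, a mirror map in $\mathcal M_{1/5}$ with $h^*$ strongly convex, and a solution of (1) with $f(x(t))=t$ for $0\le t\le1$.*

*Proof.* With $K$ and $a$ from Lemma 3, define
$$f(a,b,e)=e+\langle a,b\rangle-2K(a),\qquad x(t)=\big(a(t),\ \nabla K(a(t)),\ t-K(a(t))\big).$$
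Euler's identity $\langle a,\nabla K(a)\rangle=3K(a)$ gives $f(x(t))=t$. Along the curve, $\nabla f=(-\nabla K(a),a,1)$. Writing $a=a(t)$ and $a'=a(s)$, we find
$$\begin{aligned}\Lambda(s,t)&=K(a)-\langle\nabla K(a),a'\rangle+\langle\nabla K(a'),a\rangle-K(a')-(t-s)\\&=K(a-a')-(t-s).\end{aligned}$$
Thus $\Lambda$ is antisymmetric, and $\Lambda(s,t)\ge t-s$ for $t\ge s$. It follows that $D(s,t)\ge\frac12(t-s)^2$ for all $s,t\in[0,1]$. Since $x$ is $1/3$-Hölder and $z$ is Lipschitz, Lemma 2 applies with $p=6$ and $q=2$. ∎

**Remark 1.** An ascending solution is never unique. Mollifying $h^*$ and passing to the limit gives a local solution, with the same initial state, along which $f$ does not increase. So $1/5$ is the threshold for descent along *every* solution. The threshold $1/3$ needs no such qualification, by the second part of Theorem 2.

### D. Geometric ensembles

One Euclidean member repairs convergence exactly in the range between the two thresholds.

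**Corollary 2.** *Consider an ensemble of $N$ mirror maps in $\mathcal M_\theta$, one of which is the identity. If $\theta>1/5$, the ensemble state satisfies*
$$f(x(b))-f(x(a))\le-\frac1N\int_a^b|\nabla f(x)|^2dt,$$
*and bounded trajectories have only critical limit points. For $\theta=1/5$ and $N=2$, the objective can strictly increase.*

*Proof.* The identity member gives $\langle\Delta_\tau x,\Delta_\tau z\rangle\ge|\Delta_\tau z|^2/N$. The first claim follows from (7) and Barbalat's lemma.

For the second, let $h^*$ in Theorem 3 be $c$-strongly convex, and put $\psi(z)=\nabla h^*(z/c)$. The curve $x(t/c)$ is a trajectory for $\psi$. The map $2\psi-I$ is a strongly monotone gradient, so it lies in $\mathcal M_{1/5}$. Its ensemble with $I$ is $\psi$. ∎

## IV. Variational Stability Is Necessary

We now show that the cycle of Theorem 2 is not special to that function. Place the solution at the origin.

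**Assumption 1.** $G\in C^\infty(\mathbb R^n,\mathbb R^n)$, $G(0)=0$, and $A=G'(0)$ satisfies $A+A^\top\succ0$.

A *replica* of $G$ is the update $\mathbf G(x^1,\dots,x^N)=(G(x^1),\dots,G(x^N))$ on $\mathbb R^{nN}$. Its mirror map may couple the blocks. A replica of a TMD update is again a TMD update, so the guarantee of [1] covers all replicas.

**Definition 3 (Universality).** $G$ is *$\theta$-universal* if, for every replica and every mirror map in $\mathcal M_\theta$, every maximal solution of (1) exists for all $t\ge0$ and satisfies $x(t)\to0$.

### A. Correlations of balanced loops

Let $g$ be the local inverse of $G$ near $0$. We use two kinds of balanced loops.

*Small loops.* For small $v$, the implicit function theorem gives $b=O(|v|)$ such that $x=b+v\cos kt$ is balanced for every $k\ge1$. By strong monotonicity near $0$,
$$\mathbb E\langle G(x),x\rangle=\mathbb E\langle G(x)-G(b),x-b\rangle\ge c|v|^2. \tag{9}$$

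*Pulses.* Let $\xi_0\in C_c^\infty(\mathbb R,\mathbb R^n)$. Take a bump $\rho\ge0$ of integral one and small height, supported away from $\xi_0$. Then $\xi=\xi_0+g\big(-\rho\int G(\xi_0)\big)$ satisfies
$$\int G(\xi)=0,\qquad\int\xi=\int\big(\xi_0-A^{-1}G(\xi_0)\big)+O(\|\rho\|_\infty).$$
For small $\varepsilon$, the function $\xi(t/\varepsilon)$ on $[-\pi,\pi]$ is a balanced loop. If $G$ is not linear, we can arrange $\int\xi\ne0$ by letting $\xi_0$ stay for a long time at a point $x$ with $G(x)\ne Ax$.

The *correlation* of a smooth balanced loop is
$$\kappa_x(r)=\mathbb E\langle G(x(\cdot)),x(\cdot-r)\rangle .$$
It has mean zero. Variational stability forces $\kappa_x(0)\ge0$. Without it, almost no restriction remains.

**Lemma 4.** *Let Assumption 1 hold, and suppose $\langle G(a),a\rangle<0$ for some $a$. Let $\mathcal K$ be the closed convex cone in $C^3(\mathbb T)$ generated by all $\kappa_x$. Then $\mathcal K$ contains every $\kappa\in C^3(\mathbb T)$ with $\mathbb E\kappa=0$ and $\kappa'(0)=0$. If $G$ is not a gradient, the condition $\kappa'(0)=0$ can be dropped.*

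*Proof.* Let $\ell\in C^3(\mathbb T)^*$ be nonnegative on $\mathcal K$. Subtracting a multiple of the mean, assume $\ell(1)=0$. By Hahn–Banach, it suffices to show that $\ell$ is a multiple of $\kappa\mapsto\kappa'(0)$, and that $\ell=0$ unless $G$ is a gradient.

Reversing a loop replaces $\kappa_x(r)$ by $\kappa_x(-r)$. So the even part of $\ell$ is also nonnegative on $\mathcal K$. With $\ell_k=\ell(\cos k\,\cdot)=O(|k|^3)$, this says that
$$B(x):=\sum_{k\in\mathbb Z}\ell_k\operatorname{Re}\Big(\widehat{G(x)}_k\cdot\overline{\hat x_k}\Big)\ge0$$
for all smooth balanced loops. Small loops and (9) give $\ell_k\ge0$.

*Step 1: the sequence $\ell_k$ is bounded.* Since $\langle G(a),a\rangle=\int_0^1\langle G'(sa)a,a\rangle ds$, some $y$ has $\langle G'(y)a,a\rangle=-\nu<0$. Using a pulse, take a balanced loop $x_0$ that equals $y$ on an arc $J$ and $0$ on an arc $J_0$. Fix nonnegative bumps $\chi$ and $\rho$ of mean one, supported in $J$ and $J_0$ respectively. For small $\delta>0$, put
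$$\phi=\delta\chi(t)\cos(kt+\vartheta),\qquad U=G(y+\phi a)-G(y),\qquad x=x_0+\phi a+g(-\rho\,\mathbb EU).$$
Then $G(x)=G(x_0)+U-\rho\,\mathbb EU$, so $x$ is balanced.

Uniformly in $k$ and $\vartheta$, the functions $x-\phi a$ and $G(x)-U$ are bounded in every $C^j$, while $\phi$ and $U$ are bounded. Up to $O(1)$, therefore, $B(x)$ is the contribution of the pair $(U,\phi a)$.

Average over the phase $\vartheta$. Only the first harmonic of $\langle U,a\rangle$ in $\vartheta$ contributes. It has the form $\delta\psi(t)\cos(kt+\vartheta)$, where $\psi$ does not depend on $k$ and $\psi\to-\nu\chi$ in $C^\infty$ as $\delta\to0$. With $w_j=\operatorname{Re}(\hat\psi_j\overline{\hat\chi_j})$, we obtain
$$0\le C+\frac{\delta^2}2\sum_jw_j\ell_{k+j}\quad\text{for all }k\in\mathbb Z .$$
As $\delta\to0$, we have $w_0\to-\nu$ and $\sum_j\max(w_j,0)(1+|j|)^3\to0$. Fix $\delta$ so that $w_0<0$ and the numbers $p_j=\max(w_j,0)/|w_0|$ satisfy $\sum_jp_j(1+|j|)^3\le\frac12$. Since all $\ell_k\ge0$,
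$$\ell_k\le C_1+\sum_jp_j\ell_{k+j}.$$
Thus a bound $\ell_k\le2C_1+M(1+|k|)^3$ for all $k$ implies the same bound with $M/2$. Iterating gives $\ell_k\le2C_1$.

*Step 2: $\ell$ is odd.* By Step 1, $B$ is continuous under bounded almost-everywhere convergence. Let $x=a$ on an arc $J$ of relative length $\varepsilon$, and $x=b:=g\big(-\frac\varepsilon{1-\varepsilon}G(a)\big)$ elsewhere.

This function is such a limit of smooth balanced loops. To see this, smooth its two jumps, and remove the resulting small mean $m$ of $G(x)$ by replacing $b$ with $g(G(b)-\rho m)$ inside the second arc. Hence
$$0\le B(x)=\langle G(a)-G(b),a-b\rangle\sum_k\ell_k\big|\widehat{(\mathbf 1_J)}_k\big|^2 .$$
For small irrational $\varepsilon$, the prefactor is negative and no Fourier coefficient of $\mathbf 1_J$ vanishes. So every $\ell_k$ is zero, and $\ell$ is odd.

*Step 3: $\ell$ is supported at $0$.* Let $L$ be convolution with $\ell$, which is skew-adjoint. By time reversal, $\ell(\kappa_x)=\mathbb E\langle G(x),Lx\rangle$ vanishes on all balanced loops.

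Suppose a balanced loop $x$ vanishes on an arc. The constraint $\mathbb E\,G(x)=0$ is regular at $x$, because $A$ is invertible. So there is a Lagrange multiplier $\lambda\in\mathbb R^n$ with
$$G'(x)^\top Lx-L(G(x))=G'(x)^\top\lambda. \tag{10}$$
In particular, $L(A^\top x-G(x))$ is constant outside the support of $x$.

The field $G$ is not linear, since $\langle G(a),a\rangle<0<\langle Aa,a\rangle$. Take $x=\xi(\cdot/\varepsilon)$ for a pulse with $\int\xi\ne0$. As $\varepsilon\to0$, the function $\varepsilon^{-1}(A^\top x-G(x))$ tends to the nonzero vector $A^\top\!\int\xi$ times the Dirac mass at $0$. Hence the distribution $\ell$ is constant on $\mathbb T\setminus\{0\}$. Being odd, it vanishes there. Its order is at most three, so $L=c_1\frac d{dt}+c_3\frac{d^3}{dt^3}$.

*Step 4: the coefficients.* Evaluating (10) on an arc where $x=0$ now gives $\lambda=0$. Therefore
$$(G'^\top-G')\big(c_1\dot x+c_3x^{(3)}\big)=c_3\big(3G''[\dot x,\ddot x]+G'''[\dot x,\dot x,\dot x]\big).$$
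The values of $x,\dot x,\ddot x,x^{(3)}$ at one time can be prescribed freely. Indeed, start from a pulse that is constant on an arc, add a uniformly small perturbation with the desired derivatives, and rebalance as in Step 1.

Varying $\ddot x$ gives $c_3G''\equiv0$, so $c_3=0$. Then $c_1(G'^\top-G')\equiv0$, so $c_1=0$ unless $G$ is a gradient. ∎

### B. The converse theorem

**Theorem 4.** *Let Assumption 1 hold.*

*(i) If $0$ is strictly VS, then $G$ is $\theta$-universal for every $\theta$.*

*(ii) If $0$ is not VS, then some replica has a nonconstant periodic orbit under a mirror map in $\mathcal M_{1/3}$. There are also a replica, a mirror map in $\mathcal M_{1/3}$, and an initial state whose solution is unique and does not converge. If $G$ is not a gradient, these mirror maps can be taken in $\mathcal M_1$.*

*Proof.* Part (i) is the argument of [1], [2]. The function $h^*$ is coercive, and $\frac d{dt}h^*(z)=-\langle\mathbf G(x),x\rangle$. So solutions are bounded, and Barbalat's lemma gives $x(t)\to0$.

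For (ii), we construct a loop to which Corollary 1 applies. Choose the target
$$(\kappa_*(r),p)=\begin{cases}(2\sin r-\sin2r,\ 4)&\text{if $G$ is a gradient},\\(\sin r,\ 2)&\text{otherwise}.\end{cases}$$
In both cases $\int_0^r\kappa_*=(1-\cos r)^{p/2}$. Let $\delta>0$ be small. The constants below do not depend on $\delta$.

*Step 1: an approximate loop.* By Lemma 4 and rational approximation of the weights, there are an integer $R$ and finitely many balanced loops $x_j$, possibly repeated, such that $\kappa=R^{-1}\sum_j\kappa_{x_j}$ satisfies
$$\big\|\kappa-\kappa_*+\delta^2(\cos r+\cos2r)\big\|_{C^3}\le\delta^3. \tag{11}$$
Replace each $x_j$ by $m$ equally spaced time shifts of itself, and replace $R$ by $mR$. Stack all these loops into one balanced loop $X$. For large $m$, convergence of Riemann sums gives
$$\big\|R^{-1}\langle\mathbf G(X(t)),X(s)\rangle-\kappa(t-s)\big\|_{C^4(\mathbb T^2)}\le\delta^3. \tag{12}$$

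*Step 2: an exact correction.* We append to $X$ exactly $R$ copies of a balanced loop of size $O(\delta)$ in $C^3$. We choose it so that the resulting loop $Z$ satisfies
$$\mathbb E\langle\mathbf G(Z),Z\rangle=0 \tag{13}$$
and, in the gradient case, also
$$\langle\mathbf G(Z),\dot Z\rangle\equiv0,\qquad\langle\mathbf G'(Z)\dot Z,\dot Z\rangle\equiv0. \tag{14}$$

We have $R^{-1}\mathbb E\langle\mathbf G(X),X\rangle=\kappa(0)=-2\delta^2+O(\delta^3)$. If $G$ is not a gradient, a small loop $b+v\cos t$ achieves (13), by (9) and the intermediate value theorem.

Suppose now that $G=\nabla f$ with $f(0)=0$. After a linear change of variables, assume $A=I$. On $\mathbb R^{4n}$ put $f_\delta(y)=\delta^{-2}\sum_{i=1}^4f(\delta y^i)$. This extends smoothly to $f_0(y)=|y|^2/2$. Define
$$\Psi_\delta(y)=\Big(\tfrac d{dt}f_\delta(y),\ \langle\nabla^2f_\delta(y)\dot y,\dot y\rangle,\ \mathbb E\langle\nabla f_\delta(y),y\rangle,\ \mathbb E\nabla f_\delta(y)\Big).$$
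This is a smooth function of $\delta$ and of $y\in C^3(\mathbb T,\mathbb R^{4n})$. It takes values in $C^2_0\times C^2\times\mathbb R\times\mathbb R^{4n}$, where $C_0^2$ denotes the functions of mean zero.

Appending $R$ copies of $\delta y$ gives a balanced loop satisfying (13) and (14) exactly when $\Psi_\delta(y)$ takes a value prescribed by $X$. By (11) and (12), that value is $(0,5,2,0)+O(\delta)$. Its first component is a derivative, so it has mean zero.

Regard $\gamma$ as a loop in a four-dimensional subspace of $\mathbb R^{4n}$. Then $\Psi_0(\gamma)=(0,5,2,0)$, and
$$\Psi_0'(\gamma)W=\Big(\tfrac d{dt}\langle\gamma,W\rangle,\ 2\langle\dot\gamma,\dot W\rangle,\ 2\,\mathbb E\langle\gamma,W\rangle,\ \mathbb EW\Big).$$
This operator has a bounded right inverse, constructed as follows.

- The first and third components prescribe $\langle\gamma,W\rangle\in C^3$.
- We have $\langle\dot\gamma,\dot W\rangle=\frac d{dt}\langle\dot\gamma,W\rangle-\langle\ddot\gamma,W\rangle$. So any second component is obtained with $\langle\ddot\gamma,W\rangle$ constant and $\langle\dot\gamma,W\rangle\in C^3$.
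- The vectors $\gamma,\dot\gamma,\ddot\gamma$ are everywhere linearly independent. Hence some $W\in C^3$ has these three inner products.
- The vector $(2ie^{it},-ie^{2it})$ is orthogonal to all three, and its values span the subspace. Adding multiples of it by scalar functions, and constant vectors orthogonal to the subspace, adjusts $\mathbb EW$ freely.

For small $\delta$, the implicit function theorem therefore gives the required $y$ near $\gamma$.

*Step 3: positivity.* Form $\Lambda$ and $D$ from $Z$ by (3). By (11) and (12),
$$\big|\partial_s^{p-1}\big(R^{-1}\Lambda(s,t)-\kappa_*(t-s)\big)\big|\le C\delta^2 .$$
The lower $s$-derivatives of both terms vanish at $s=t$. For $p=4$, this follows from (14), which also gives $\langle\mathbf G(Z),\ddot Z\rangle=0$. Taylor's theorem and integration yield, for $r=t-s\in[-\pi,\pi]$ and small $\delta$,
$$R^{-1}D(s,t)\ge(1-\cos r)^{p/2}-C\delta^2|r|^p\ge c|r|^p .$$
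Balance and (13) make $D$ periodic in $t$. Corollary 1(i) now gives the periodic orbit.

Finally, add one more block that follows $\dot y=-G(y)$ from a small $y(0)\ne0$. Corollary 1(ii) gives a unique solution that does not converge. ∎

**Corollary 3.** *Let Assumption 1 hold.*

*(i) For $\theta\le1/3$, the origin is VS for $G$ if and only if $G+\varepsilon I$ is $\theta$-universal for every $\varepsilon>0$.*

*(ii) Let $G=\nabla f$, where $f$ is coercive and has no critical point other than $0$. If $0$ is not VS, then $G$ is $\theta$-universal if and only if $\theta>1/3$.*

*Proof.* If $0$ is VS for $G$, it is strictly VS for every $G+\varepsilon I$. Otherwise it is not VS for $G+\varepsilon I$ when $\varepsilon$ is small. So (i) follows from Theorem 4.

For (ii) with $\theta>1/3$, Theorem 1(i) bounds the solutions of every replica, and Theorem 1(ii) gives convergence. For $\theta\le1/3$, apply Theorem 4(ii). ∎

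For example, (ii) applies to the Rosenbrock-type function $f=x_1^2+(x_2-x_1^2)^2$, since $\langle\nabla f(x),x\rangle=-22$ at $x=(3,13)$.

### C. TMD produces the universal updates

Theorem 4 leaves undecided only the updates that are VS but not strictly VS. Apart from these, the target mechanism reproduces every $1/3$-universal update on bounded sets.

**Proposition 1.** *Let Assumption 1 hold with $0$ strictly VS. On any given ball, $G$ coincides with a TMD update (2) with $S=I$ and $\beta=0$.*

*Proof.* Take a compactly supported smooth cutoff $0\le\chi\le1$ equal to $1$ on the ball, and put $\tilde G=\chi G+(1-\chi)I$. Then $\tilde G$ is $M$-Lipschitz for some $M$, and $\langle\tilde G(x),x\rangle\ge c|x|^2$.

For $\alpha>\max(M,M^2/c)$, the map $T=I-\tilde G/\alpha$ is a homeomorphism. Set $\Phi=T^{-1}-I$. Then $T=(I+\Phi)^{-1}$ and $\tilde G=\alpha(I-T)$. For $x\ne0$,
$$\langle\Phi(T(x)),T(x)\rangle=\alpha^{-1}\langle\tilde G(x),x\rangle-\alpha^{-2}|\tilde G(x)|^2>0 .$$
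So $0$ is VS for $\Phi$ and is its only zero. ∎

## V. Conclusions

Variational stability guarantees convergence under every mirror map. A potential guarantees convergence only above Hölder exponent $1/3$, and descent only above $1/5$. At exponent $1/3$ and below, the variational stability that TMD builds into its update is necessary for convergence on all replicas.

Our results concern continuous time. The mirror maps in the counterexamples are constructed for the purpose, and we do not claim that standard $\ell_p$ regularizers behave this way. The least dimensions for cycling and for ascent, the number of replicas needed in Theorem 4, and the thresholds in discrete time remain open.
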